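\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sp}{\mathcal{S}_{\rm p}}
\newcommand{\Sd}{\mathcal{S}_{\rm d}}
\newcommand{\Cp}{\mathcal{C}_{\rm p}}
\newcommand{\Cd}{\mathcal{C}_{\rm d}}
\newcommand{\Hp}{\mathcal{H}_{\rm p}}
\newcommand{\Hd}{\mathcal{H}_{\rm d}}
\newcommand{\Ros}{\mathcal{R}_{\Sigma}}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Steady-State Cascade Operators and Non-Resonance:
An Eigenvector Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade of two finite-dimensional linear time-invariant systems with
disjoint spectra gives rise to a primal and a dual steady-state cascade
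operator. Simpson-Porco, Astolfi, and Scarciotti showed that a
non-resonance condition on the plant is equivalent to surjectivity of
the primal operator, to injectivity of the dual operator, and to
existence and uniqueness properties of two sets of regulator equations.
They also showed that non-resonance makes the dual operator preserve
controllability and stabilizability, with converses under an eigenspace
condition. We give a short proof of the whole theorem under the same
hypotheses. The main step is to choose one eigenvector in the kernel of
the dual operator. Hautus' solvability theorem, on which the original
proof rests, is not used, and neither are canonical forms, Kronecker
products, or moment expansions.
\end{abstract}

\begin{IEEEkeywords}
Sylvester equations, cascade systems, regulator equations,
non-resonance, controllability
\end{IEEEkeywords}

\section{Introduction}

Two linear systems in cascade, with state matrices $A$ and $F$ having no
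common eigenvalue, can be decoupled by solving a \emph{Sylvester
equation} such as
\[
MA-FM=GC.
\]
In the decoupled coordinates the driven system has input matrix
$-MB+GD$, which depends linearly on its original input matrix $G$. This
linear map and its counterpart for the reversed cascade are the
\emph{steady-state cascade (SSC) operators} of Simpson-Porco, Astolfi,
and Scarciotti \cite{SAS}. The main result of that paper,
\cite[Theorem~1]{SAS}, ties the properties of both operators to a rank
condition on the plant at the eigenvalues of $F$. Together with its
dual, it underlies the stabilizer and estimator designs developed there.

The hard part of the theorem is to pass from a rank condition at
individual eigenvalues to a statement about a whole matrix equation when
$F$ is not diagonalizable. In \cite{SAS} this step is imported from
Hautus' theorem on linear matrix equations \cite[Theorem~9.6]{TSH},
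which is extended in an appendix and then supplemented by several
null-vector arguments. Another route is to vectorize the equations and
bring $F$ to Jordan form. It is the textbook approach to the regulator
equations \cite[Chapter~1]{Huang}, and Jang and Lee
\cite[Section~III-C]{JL} recently used it, together with an expansion in
the moments of the plant, to study surjectivity of the primal operator.

\smallskip
\emph{Contributions:} We show that the Jordan structure of $F$ never has
to be examined. The kernel of the dual SSC operator is invariant under
$G\mapsto FG$. If it is non-zero, it therefore contains a matrix
$G\neq0$ with $FG=\lambda G$, and on such a matrix the operator is just
multiplication by the plant transfer matrix at $\lambda$. In
Section~\ref{Sec:Properties} this observation and a trace identity give
a complete proof of \cite[Theorem~1]{SAS}, and the dual theorem follows
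by transposition. The Appendix shows that the same lines prove Hautus'
theorem itself. All of these statements are known; the contribution is
the proof, and Remark~\ref{Rem:Lit} records which of its ingredients
have appeared before.

\subsubsection*{Notation}
All matrices are complex, and $(\cdot)^{\T}$ is the transpose without
conjugation. We write $\eig(A)$ for the spectrum of $A$, $\tr$ for the
trace, $I$ for an identity matrix of suitable size, and $\CC_{\geq0}$
for the closed right half-plane.

\section{The Steady-State Cascade Operators}

\subsection{Definitions}

We keep the symbols of \cite{SAS}. Fix $F\in\CC^{\nu\times\nu}$ and a
plant $\Sigma=(A,B,C,D)$ with $n$ states, $m$ inputs, and $p$ outputs.
Its transfer matrix is $\hat\Sigma(\lambda)=C(\lambda I-A)^{-1}B+D$, and
its Rosenbrock matrix is
\[
\Ros(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}.
\]
When $\eig(A)\cap\eig(F)=\emptyset$, the Sylvester operators
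$\Sp(\Pi)=\Pi F-A\Pi$ on $\CC^{n\times\nu}$ and $\Sd(M)=MA-FM$ on
$\CC^{\nu\times n}$ are invertible.\footnote{This classical fact also
follows by choosing an eigenvector. The kernel of $\Sd$ is invariant
under $M\mapsto FM$. Were it non-zero, it would contain $M\neq0$ with
$FM=\lambda M$, hence $MA=\lambda M$, and $\lambda$ would be an
eigenvalue of both $F$ and $A$. For $\Sp$, use $\Pi\mapsto\Pi F$.}
For $H\in\CC^{m\times\nu}$ and $G\in\CC^{\nu\times p}$, the equations
\begin{subequations}\label{Eq:Syl}
\begin{align}
\Pi F-A\Pi&=BH,\label{Eq:SylP}\\
MA-FM&=GC\label{Eq:SylD}
\end{align}
\end{subequations}
then have unique solutions $\Pi(H)$ and $M(G)$, linear in $H$ and $G$.
The primal and dual SSC operators are
\begin{subequations}\label{Eq:SSC}
\begin{align}
\Cp(H)&=C\,\Pi(H)+DH\in\CC^{p\times\nu},\\
\Cd(G)&=-M(G)B+GD\in\CC^{\nu\times m}.
\end{align}
\end{subequations}

\subsection{System-Theoretic Properties via Eigenvectors}
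\label{Sec:Properties}

The result to be proved is \cite[Theorem~1]{SAS}.

\begin{theorem}[Non-Resonance and the SSC Operators]\label{Thm:Main}
Let $\eig(A)\cap\eig(F)=\emptyset$. Then these five properties are
equivalent:
\begin{enumerate}[(i)]
\item $\rank\Ros(\lambda)=n+p$ at every $\lambda\in\eig(F)$;
\item for every $(P,Q)$, at least one pair $(\Pi,\Psi)$ satisfies
\begin{equation}\label{Eq:Francis}
\begin{aligned}
\Pi F&=A\Pi+B\Psi+P,\\
0&=C\Pi+D\Psi+Q;
\end{aligned}
\end{equation}
\item for every $(\bar P,\bar Q)$, at most one pair $(M,G)$ satisfies
\begin{equation}\label{Eq:DualFrancis}
\begin{aligned}
MA&=FM+GC+\bar P,\\
0&=-MB+GD+\bar Q;
\end{aligned}
\end{equation}
\item $\Cp$ is surjective;
\item $\Cd$ is injective.
\end{enumerate}
In addition, for each $G\in\CC^{\nu\times p}$:
\begin{enumerate}[(a)]
\item if $(F,G)$ is controllable and (i) holds, then $(F,\Cd(G))$ is
controllable;
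\item if $(F,G)$ is stabilizable and $\rank\Ros(\lambda)=n+p$ at every
$\lambda\in\eig(F)\cap\CC_{\geq0}$, then $(F,\Cd(G))$ is stabilizable.
\end{enumerate}
Implication (a) is an equivalence if
$G^{\T}\ker(\lambda I-F^{\T})=\CC^p$ at every $\lambda\in\eig(F)$.
Implication (b) is an equivalence if this equality holds at every
$\lambda\in\eig(F)\cap\CC_{\geq0}$.
\end{theorem}

We recall two standard facts, both also used in \cite{SAS}. First, for
$\lambda\in\eig(F)$ the block $A-\lambda I$ of $\Ros(\lambda)$ is
invertible and has Schur complement $\hat\Sigma(\lambda)$. Thus
\begin{equation}\label{Eq:Schur}
\rank\Ros(\lambda)=n+p
\iff \hat\Sigma(\lambda)\text{ has full row rank}.
\end{equation}
Second, put $E_\lambda=\ker(\lambda I-F^{\T})$. By the
Popov--Belevitch--Hautus (PBH) test \cite[Chapter~3]{TSH}, a pair
$(F,K)$ is controllable (resp.\ stabilizable) if and only if $K^{\T}$ is
injective on $E_\lambda$ for every $\lambda$ in $\eig(F)$ (resp.\ in
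$\eig(F)\cap\CC_{\geq0}$). This test plays no part in the equivalence of
(i)--(v).

\begin{proof}
We read three identities off \eqref{Eq:Syl}, writing $M=M(G)$ and
$\Pi=\Pi(H)$. Multiplying \eqref{Eq:SylD} on the left by $F$ gives
\begin{equation}\label{Eq:Commute}
M(FG)=FM(G),\quad\text{so}\quad \Cd(FG)=F\,\Cd(G).
\end{equation}
For $\lambda\in\eig(F)$, rewrite \eqref{Eq:SylD} as
$-M(\lambda I-A)=GC+(F-\lambda I)M$. Multiplying on the right by
$(\lambda I-A)^{-1}B$ and adding $GD$ gives
\begin{equation}\label{Eq:Remainder}
\Cd(G)=G\hat\Sigma(\lambda)+(F-\lambda I)\,M\,(\lambda I-A)^{-1}B.
\end{equation}
Finally, substituting for $GC$ and $BH$ from \eqref{Eq:Syl} gives
\begin{equation}\label{Eq:Commutator}
\begin{aligned}
G\,\Cp(H)-\Cd(G)H&=GC\Pi+MBH\\
&=M\Pi F-FM\Pi.
\end{aligned}
\end{equation}

\smallskip
(i) $\Longleftrightarrow$ (v): If $FG=\lambda G$ with
$\lambda\in\eig(F)$, then $FM=\lambda M$ by \eqref{Eq:Commute}, and
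\eqref{Eq:Remainder} becomes
\begin{equation}\label{Eq:Eigen}
\Cd(G)=G\hat\Sigma(\lambda).
\end{equation}
Suppose $\ker\Cd\neq\{0\}$. By \eqref{Eq:Commute}, $G\mapsto FG$ maps
this finite-dimensional complex space into itself, so it has an
eigenvector there: $G\neq0$, $FG=\lambda G$, and $\Cd(G)=0$. A non-zero
column of $G$ shows that $\lambda\in\eig(F)$. Then
$G\hat\Sigma(\lambda)=0$ by \eqref{Eq:Eigen}, so (i) fails by
\eqref{Eq:Schur}. Conversely, if (i) fails, there are $\lambda$ and
non-zero vectors $v,w$ with $Fv=\lambda v$ and
$w^{\T}\hat\Sigma(\lambda)=0$. By \eqref{Eq:Eigen}, the non-zero matrix
$vw^{\T}$ lies in $\ker\Cd$.

\smallskip
(iv) $\Longleftrightarrow$ (v): Taking traces in \eqref{Eq:Commutator}
yields
\[
\tr\big(G\,\Cp(H)\big)=\tr\big(\Cd(G)H\big)\quad\text{for all }G,H.
\]
Each linear functional on $\CC^{p\times\nu}$ is $Z\mapsto\tr(GZ)$ for a
unique $G$, and by this identity it vanishes on the image of $\Cp$
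exactly when $\Cd(G)=0$. Hence that image is the whole space exactly
when $\ker\Cd=\{0\}$.

\smallskip
(ii) $\Longleftrightarrow$ (iv) and (iii) $\Longleftrightarrow$ (v): The
first lines of \eqref{Eq:Francis} and \eqref{Eq:DualFrancis} say that
the unknowns $\Pi$ and $M$ equal $\Sp^{-1}(B\Psi+P)$ and
$\Sd^{-1}(GC+\bar P)$. The second lines then read
\[
\Cp(\Psi)=-C\Sp^{-1}(P)-Q,\qquad
\Cd(G)=\Sd^{-1}(\bar P)B-\bar Q.
\]
The right-hand sides take every value as $Q$ and $\bar Q$ vary, which
gives both equivalences.

\smallskip
(a), (b), and their converses: Let $\lambda\in\eig(F)$. Transposing
\eqref{Eq:Remainder} shows that
\begin{equation}\label{Eq:Left}
\Cd(G)^{\T}\varphi=\hat\Sigma(\lambda)^{\T}G^{\T}\varphi
\quad\text{for all }\varphi\in E_\lambda.
\end{equation}
So $\Cd(G)^{\T}$ is injective on $E_\lambda$ if and only if $G^{\T}$ is
injective on $E_\lambda$ and $\hat\Sigma(\lambda)^{\T}$ is injective on
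$G^{\T}E_\lambda$. By \eqref{Eq:Schur}, the last condition follows from
$\rank\Ros(\lambda)=n+p$, and is equivalent to it when
$G^{\T}E_\lambda=\CC^p$. The PBH test, over $\eig(F)$ for (a) and over
$\eig(F)\cap\CC_{\geq0}$ for (b), gives all four implications.
\end{proof}

\begin{remark}[Literature Notes]\label{Rem:Lit}
Equations \eqref{Eq:Francis} are the regulator equations of Francis
\cite{Francis}, and (i) $\Leftrightarrow$ (ii) long predates
\cite{SAS}; see \cite{TSH,Huang}. A special case of the controllability
statement is attributed in \cite{SAS} to Astolfi, Praly, and Marconi.

The ingredients of the proof have the following precedents. Choosing an
eigenvector in an invariant subspace is the device behind the usual
proof of the PBH test. Identity \eqref{Eq:Left} and its combination with
that test appear in Natarajan \cite[Eq.~(3.17)]{Nat}, for exponentially
stable and possibly infinite-dimensional plants with $D=0$; a
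Rosenbrock-matrix form is \cite[Eq.~(21)]{SAS}. Identity
\eqref{Eq:Commutator} is the Sylvester equation of the Loewner matrix
\cite{MA}, \cite[Theorem~3]{IIN}, with the same interpolation matrix on
both sides. Trace duality is applied to the Hautus operators in
\cite[Appendix~I]{SAS}. The elimination of $\Pi$ is noted in
\cite[Remark~1]{JL}, and that of $M$ is essentially the argument for
(iii) $\Leftrightarrow$ (v) in \cite{SAS}.

What these treatments do not use is the invariance of $\ker\Cd$
expressed by \eqref{Eq:Commute}. In \cite{SAS}, existence of solutions
is taken from Hautus' theorem, and uniqueness is deduced from it. Here
the order is reversed. Uniqueness can be tested on a single eigenvector,
so no solution has to be built along a Jordan chain, and existence then
follows by taking a trace. \hfill$\square$
\end{remark}

The left-invertibility counterpart \cite[Theorem~2]{SAS} needs no second
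argument.

\begin{corollary}[The Dual Statement]\label{Cor:Dual}
Let $\eig(A)\cap\eig(F)=\emptyset$. Then these five properties are
equivalent: $\rank\Ros(\lambda)=n+m$ on $\eig(F)$; \eqref{Eq:Francis}
always has at most one solution; \eqref{Eq:DualFrancis} always has at
least one solution; $\Cp$ is injective; $\Cd$ is surjective.

In addition, let $\Lambda=\eig(F)$ (resp.\
$\Lambda=\eig(F)\cap\CC_{\geq0}$). If $(F,H)$ is observable (resp.\
detectable) and $\rank\Ros(\lambda)=n+m$ on $\Lambda$, then
$(F,\Cp(H))$ is observable (resp.\ detectable). This implication is an
equivalence if $H\ker(\lambda I-F)=\CC^m$ at every $\lambda\in\Lambda$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{Thm:Main} to $F^{\T}$ and the plant
$(A^{\T},C^{\T},B^{\T},D^{\T})$, whose Rosenbrock matrix is
$\Ros(\lambda)^{\T}$. Mark the objects built from these data with a
tilde. Transposing \eqref{Eq:Syl} gives
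$\tilde M(H^{\T})=-\Pi(H)^{\T}$ and $\tilde\Pi(G^{\T})=-M(G)^{\T}$,
whence
\[
\tilde{\mathcal C}_{\rm d}(H^{\T})=\Cp(H)^{\T},\qquad
\tilde{\mathcal C}_{\rm p}(G^{\T})=\Cd(G)^{\T}.
\]
For the new data, \eqref{Eq:Francis} in the unknowns $(-M^{\T},G^{\T})$
is the transpose of the original \eqref{Eq:DualFrancis}, and
\eqref{Eq:DualFrancis} in the unknowns $(-\Pi^{\T},\Psi^{\T})$ is the
transpose of the original \eqref{Eq:Francis}. Lastly, $(F,K)$ is
observable (resp.\ detectable) exactly when $(F^{\T},K^{\T})$ is
controllable (resp.\ stabilizable).
\end{proof}

For $p=m$ the two rank conditions coincide, so Theorem~\ref{Thm:Main}
and Corollary~\ref{Cor:Dual} together give the invertibility statement
\cite[Corollary~1]{SAS}.

\section{Conclusions}

For finite-dimensional cascades with disjoint spectra, the non-resonance
theorem of \cite{SAS} follows from three rearrangements of the defining
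Sylvester equations. The dual operator commutes with $F$; it agrees with
multiplication by $\hat\Sigma(\lambda)$ up to a multiple of
$F-\lambda I$; and it is the transpose of the primal operator under the
trace pairing. Repeated and defective eigenvalues of $F$ need no
separate treatment. The argument does rely on the existence of
eigenvectors, so it does not extend as it stands to infinite-dimensional
$F$ or to the nonlinear SSC operators proposed in \cite{SAS}.

\appendix[Solvability of Hautus Equations via Eigenvectors]

Nothing above depends on this appendix. It shows that the method also
proves the result on which the original proof relies, namely
\cite[Theorem~9.6]{TSH} with its extension \cite[Theorem~7]{SAS}. Given
$F\in\CC^{\nu\times\nu}$, matrices
$R_1,\dots,R_k\in\CC^{n_1\times n_2}$, and polynomials $q_1,\dots,q_k$,
let $R(\lambda)=\sum_i q_i(\lambda)R_i$ and
\[
\Hp(X)=\sum_i R_iXq_i(F),\qquad \Hd(Y)=\sum_i q_i(F)YR_i,
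\]
where $X\in\CC^{n_2\times\nu}$ and $Y\in\CC^{\nu\times n_1}$.

\begin{theorem}[Hautus Equations]
Surjectivity of $\Hp$ and injectivity of $\Hd$ are each equivalent to
$R(\lambda)$ having full row rank on $\eig(F)$. Injectivity of $\Hp$ and
surjectivity of $\Hd$ are each equivalent to $R(\lambda)$ having full
column rank on $\eig(F)$.
\end{theorem}

\begin{proof}
Since $\tr(Y\Hp(X))=\tr(\Hd(Y)X)$, the operator $\Hp$ is surjective
exactly when $\Hd$ is injective. Next, $\Hd(FY)=F\Hd(Y)$, and
$\Hd(Y)=YR(\lambda)$ whenever $FY=\lambda Y$. A non-zero kernel of $\Hd$
therefore contains $Y\neq0$ with $FY=\lambda Y$ and $YR(\lambda)=0$, so
the row rank condition fails at $\lambda\in\eig(F)$. Conversely, if
$Fv=\lambda v$ and $w^{\T}R(\lambda)=0$ with $v,w\neq0$, then
$\Hd(vw^{\T})=0$. The second assertion is the first one applied to
$F^{\T}$ and $R_1^{\T},\dots,R_k^{\T}$.
\end{proof}

\end{document}
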